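\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\mW}{\mathbb W}
\newcommand{\sF}{\mathscr F}
\newcommand{\sH}{\mathscr H}
\newcommand{\sL}{\mathscr L}
\newcommand{\sR}{\mathscr R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\bd}{\mathbf d}
\newcommand{\bw}{\mathbf w}
\newcommand{\bH}{\mathbf H}
\newcommand{\uF}{\underline F}
\newcommand{\oF}{\overline F}
\newcommand{\uf}{\underline f}
\newcommand{\Ent}{\operatorname{Ent}}
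\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title[Averaging and filtering through phase transitions]{Averaging and nonlinear filtering for cooperative multiscale McKean-Vlasov systems with local interaction and phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study slow-fast systems with additive noise whose coefficients depend on the conditional law of the fast component given the slow one. The slow drift and the sensor are bounded and Lipschitz. The fast drift is Lipschitz, dissipative at infinity, cooperative and uniformly increasing in one slow coordinate. Its dependence on the measures is bounded but not small, so the frozen McKean-Vlasov equation may have infinitely many invariant measures. We show that a one-dimensional front problem selects one of them for almost every value of the slow variable. The slow component converges, strongly and in relative entropy, to the equation averaged against the selected measure, and the nonlinear filter converges to the reduced filter in total variation. Under a Harnack-type condition on the initial density, the relative entropy is $O(\e^{1/4})$, whatever the phase diagram. This exponent is optimal uniformly over the class of systems considered.
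\end{abstract}

\maketitle

\section{Introduction}

McKean-Vlasov stochastic differential equations (SDEs) describe a typical particle in a large interacting population. Unlike classical SDEs with nondegenerate noise, they can have several invariant measures when the interaction is strong \cite{Da}. Such phase transitions are a main reason for studying them.

The averaging principle of Khasminskii \cite{Kh} was extended to McKean-Vlasov SDEs by R\"ockner, Sun and Xie \cite{RSX}, among others. Systems involving the law of the fast component are treated in \cite{LX,HHLY}. Qiao and Wei \cite{QW} let all drifts depend on both components and both laws. They froze the slow variable at $x$ and its law at $\mu$, which for additive noise gives
\begin{equation}\label{frozen}
\dif Z_t=b_2(x,\mu,Z_t,\sL_{Z_t})\dif t+\sigma\dif W_t .
\end{equation}
Under a contraction condition, \eqref{frozen} has a unique invariant measure $\eta^{x,\mu}$, and they proposed the averaged drift
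\begin{equation}\label{bbar}
\bar b_1(x,\mu)=\int b_1(x,\mu,z,\eta^{x,\mu})\,\eta^{x,\mu}(\dif z).
\end{equation}
Hou, Li and Xie \cite{HLX} and Aleksian and Ottobre \cite{AO} later showed that \eqref{bbar} is in general not the right limit. The law of the fast component mixes all values of the slow one, so the frozen equation must contain an integral against $\mu$. Their theorems also assume a weak interaction, and \cite[Remark 1.2]{HLX} points out the obstacle created by phase transitions. Fast processes with several invariant measures are discussed in \cite{GOPS}, where basins of attraction determine the limit.

This leaves two questions. Which system has \eqref{frozen} as its frozen equation? And which invariant measure should appear in \eqref{bbar} when there are many? We answer them for the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dif X^\e_t=b_1(X^\e_t,\mu^\e_t,Z^\e_t,\nu^\e_t(X^\e_t))\dif t+\dif B_t,\quad X^\e_0=\varrho,\\[2pt]
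\dif Z^\e_t=\frac1\e b_2(X^\e_t,\mu^\e_t,Z^\e_t,\nu^\e_t(X^\e_t))\dif t+\frac{\sigma}{\sqrt\e}\dif W_t,\quad Z^\e_0=\xi,\\[2pt]
\mu^\e_t=\sL_{X^\e_t},\qquad \nu^\e_t(x)=\sL(Z^\e_t\,|\,X^\e_t=x),\qquad 0\le t\le T,
\end{array}\right.
\end{equation}
on $\mR^n\times\mR^m$, where $\sigma>0$ is a constant. Here the fast variable of a particle interacts only with the particles at the same slow position. Conditional laws of this kind occur in Lagrangian stochastic models \cite{BJT} and in volatility calibration \cite{LSZ}.

Our standing assumptions are that $b_1$ is bounded and Lipschitz, and that $b_2$ is Lipschitz, dissipative at infinity and has bounded dependence on the measures. Under a contraction condition as in \cite{QW}, we show that \eqref{bbar} is the correct averaged drift for \eqref{sys}. The main result needs no contraction. It assumes instead that $b_2$ is cooperative and uniformly increasing in $x_1$. Then \eqref{bbar} holds with a distinguished invariant measure $\eta^{x,\mu}$, which does not depend on the initial data or on $b_1$.

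The mechanism is that the slow noise couples the frozen equations at points a distance $\sqrt\e$ apart. Competing invariant measures are then separated by fronts, and one of them invades the others almost instantly. The map $x\mapsto\eta^{x,\mu}$ may jump, so the averaged drift is in general discontinuous.

Next we consider the observation
\begin{equation}\label{obs}
Y^\e_t=V_t+\int_0^th(X^\e_s,\mu^\e_s,Z^\e_s,\nu^\e_s(X^\e_s))\dif s,
\end{equation}
with $h$ bounded and Lipschitz. Reduced filters for classical slow-fast diffusions with an ergodic fast motion are studied in \cite{KLS,INPY}. We prove that the reduced filter built from the selected measure approximates the filter of $X^\e$ in total variation. As in \cite{KLS}, this is deduced from a strong form of convergence for the joint law of signal and observation.

Three features appear to be new. First, the averaging principle holds with no assumption on the number, stability or isolation of the invariant measures, and with no symmetry or gradient structure. Second, for initial densities satisfying the condition $(\bH_\varrho)$ below, the error is $O(\e^{1/4})$ with a constant that does not depend on the phase diagram. Third, no better exponent holds uniformly over this class.

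Several ideas come from the theory of reaction-diffusion equations. Phase selection by fronts is classical for scalar bistable equations \cite{FM,FH,BBS}, and fronts of monotone systems are the subject of \cite{VVV}. A similar selection occurs in spatially coupled codes \cite{KRU}. We use the sliding method \cite{BN}, and we compare with a one-dimensional problem along Brownian paths as in \cite{EFP}. Our setting differs in that the unknown $\nu^\e$ is measure-valued and has no comparison principle, since $b_1$ depends on $z$. Travelling waves are also not available, so we use approximate fronts cut out of a single stationary problem.

Section \ref{pre} contains notations and assumptions, and Section \ref{main} states the results. They are proved in Sections \ref{psel}--\ref{popt}. Unless stated otherwise, $C$ denotes a constant that depends only on the dimensions, $T$, $\sigma$ and the constants in the assumptions. It may change from line to line.

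\section{Notations and assumptions}\label{pre}

\subsection{Notations}

Let $e_1$ be the first basis vector of $\mR^n$ and $\one=(1,\dots,1)\in\mR^m$. Inequalities between $\mR^m$-valued functions are understood pointwise and coordinatewise, and $\|f\|=\sup_z\max_i|f_i(z)|$. The density of $N(0,tI_n)$ is $\gamma_t$. Auxiliary Brownian motions in $\mR$ and $\mR^n$ are denoted by $w$ and $\bw$.

Measure arguments are probability measures with finite first moment. We write $\mW_1,\mW_2$ for the Wasserstein distances, $\bd=\mW_1\wedge1$, and $\Ent(\cdot|\cdot)$ for relative entropy. The expectation of a random measure is its mixture.

On $\mR^m$, $\nu\preceq\nu'$ means that $\nu(\phi)\le\nu'(\phi)$ for all bounded nondecreasing $\phi$, or equivalently that $\nu,\nu'$ have an ordered coupling. This order is preserved by mixtures and limits. Put $M(\nu)=\int\langle z,\one\rangle\nu(\dif z)$. If $\nu\preceq\nu'$, then $\mW_1(\nu,\nu')\le M(\nu')-M(\nu)$. Averaging the triangle inequalities through $\nu_-$ and $\nu_+$ gives
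\begin{equation}\label{order}
\nu_-\preceq\nu,\nu'\preceq\nu_+\quad\Longrightarrow\quad\mW_1(\nu,\nu')\le M(\nu_+)-M(\nu_-).
\end{equation}

For a parameter $p=(x,\mu)$ we write $p+re_1=(x+re_1,\mu)$ and $|p-p'|=|x-x'|+\bd(\mu,\mu')$. The function $z\mapsto b_2(x,\mu,z,\nu)$ is denoted by $b_p(\nu)$.

\subsection{Assumptions}

The processes $B,W,V$ are independent $(\sF_t)$-Brownian motions in $\mR^n,\mR^m,\mR^l$, and $\e\in(0,1)$. Fix $K\ge1$ and $\beta,\kappa>0$. The initial values are $\sF_0$-measurable and satisfy $\mE|\varrho|^8+\mE|\xi|^2\le K$. We put $\mu_0=\sL_\varrho$. Lipschitz continuity refers to the distance $|p-p'|+|z-z'|+\bd(\nu,\nu')$.

\begin{itemize}
\item[$(\bH_{b_1,h})$] $b_1$ and $h$ are bounded by $K$ and $K$-Lipschitz.
\item[$(\bH^1_{b_2})$] $b_2$ is $K$-Lipschitz, $|b_2(0,\delta_0,0,\delta_0)|\le K$, and
$$\langle z-z',b_2(x,\mu,z,\nu)-b_2(x,\mu,z',\nu)\rangle\le K|z-z'|-\beta|z-z'|^2.$$
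\item[$(\bH^2_{b_2})$] The $i$-th coordinate of $b_2$ is nondecreasing in $z_j$ for $j\ne i$. Moreover $b_p(\nu)\le b_p(\nu')$ if $\nu\preceq\nu'$, and $b_{p+re_1}(\nu)\ge b_p(\nu)+\kappa r\one$ if $r\ge0$.
\item[$(\bH^3_{b_2})$] There are $\beta_1>\beta_2>0$ such that, for $\nu,\nu'$ with finite second moments,
$$2\langle z-z',b_2(x,\mu,z,\nu)-b_2(x,\mu,z',\nu')\rangle\le-\beta_1|z-z'|^2+\beta_2\mW_2^2(\nu,\nu').$$
\item[$(\bH_\varrho)$] $\mu_0$ has a density $\rho_0$ with $\rho_0(x)\le Ke^{K|x-y|}\rho_0(y)$ for all $x,y$.
\end{itemize}

\begin{remark}\rm
$(\bH^2_{b_2})$ and $(\bH^3_{b_2})$ are alternatives, and $(\bH_\varrho)$ is used only for the rate. Since $K$ is arbitrary, $(\bH^1_{b_2})$ and $(\bH^2_{b_2})$ impose no smallness. For $m=1$ they allow $b_2=-U_0'(z)+\theta\nu(\tanh)+x_1$ for every $\theta>0$ and every multi-well potential $U_0$ such that $U_0'(z)-z$ is bounded and Lipschitz.
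\end{remark}

\section{Main results}\label{main}

\subsection{The selected invariant measure}

Let $\mathcal D$ be the set of drifts $b_p(\nu)+a\one$ with $a\in\mR$. For a measurable, locally bounded path $f=(f_u)_{u\ge0}$ in $\mathcal D$, let $\Phi_L(f;z)$ be the law of $\zeta_0$, where
$$\dif\zeta_t=f_{-t}(\zeta_t)\dif t+\sigma\dif W_t,\qquad\zeta_{-L}=z.$$
Thus $f_u$ is the drift that acted $u$ units of time ago. If $\|f_u-f_0\|$ grows at most polynomially, then $\Phi(f)=\lim_{L\to\infty}\Phi_L(f;z)$ exists and does not depend on $z$ (Lemma \ref{lin}). For a constant path it is the invariant measure of the corresponding linear SDE. Hence $\eta$ is invariant for \eqref{frozen} if and only if $\eta=\Phi(b_p(\eta))$.

For $F:\mR\to\mathcal D$ put $\cS F(y)=\mE\,\Phi\big((F(y+w_u))_{u\ge0}\big)$. For $R\ge1$ put $\chi_R(y)=\sgn(y)\min\{(|y|-R)^+,K\}$. The front problem is
\begin{equation}\label{cell}
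U=\cS F,\qquad F(y)=b_p(U(y))+\chi_R(y)\one,\qquad y\in\mR.
\end{equation}
It describes a line of frozen equations coupled by diffusion in $y$. They are pushed down for $y<-R$, pushed up for $y>R$, and left free in between.

\begin{theorem}\label{sel}
Assume $(\bH^1_{b_2})$ and $(\bH^2_{b_2})$. Then \eqref{cell} has a smallest solution $(U^p_R,F^p_R)$. There is a Borel set $\sR$ of parameters, whose complement meets every line $\{p+re_1:r\in\mR\}$ in an at most countable set, with the following property. For $p\in\sR$ the limit
$$\eta^p=\lim_{R\to\infty}U^p_R(0)$$
exists in $\mW_1$ and is an invariant measure of \eqref{frozen}.
\end{theorem}

For $p\notin\sR$ we put $\eta^p=\delta_0$; this choice plays no role. In the following family the selection is Maxwell's equal-area rule.

\begin{proposition}\label{maxwell}
Let $m=1$ and $b_2=-z+\varphi(M(\nu))+H(p)$. Here $\varphi$ is bounded, Lipschitz and nondecreasing, and $H$ is Lipschitz with $\partial_{x_1}H\ge\kappa$. Put
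$$P(u)=\frac{u^2}2-\int_0^u\varphi(v)\dif v-H(p)u.$$
The invariant measures of \eqref{frozen} are the laws $N(u,\sigma^2/2)$ with $P'(u)=0$. For $p\in\sR$, the mean of $\eta^p$ is a global minimizer of $P$.
\end{proposition}

The critical points of $P$ may fill an interval or a Cantor set.

\subsection{The averaging principle}

Under $(\bH^2_{b_2})$, let $\eta^p$ be the measure of Theorem \ref{sel}. Under $(\bH^3_{b_2})$, let it be the unique invariant measure of \eqref{frozen}. Define $\bar b_1$ by \eqref{bbar} and $\bar h$ in the same way. The averaged system is
\begin{equation}\label{ave}
\bar X_t=\varrho+\int_0^t\bar b_1(\bar X_s,\bar\mu_s)\dif s+B_t,\quad\bar\mu_t=\sL_{\bar X_t},\quad
\bar Y_t=V_t+\int_0^t\bar h(\bar X_s,\bar\mu_s)\dif s.
\end{equation}
We measure the error by
$$\Theta_\e=\int_0^T\mE\mW_1\big(\nu^\e_t(X^\e_t),\eta^{X^\e_t,\bar\mu_t}\big)\dif t+\sup_{t\le T}\mW_1(\mu^\e_t,\bar\mu_t)+\Ent\big(\sL_{(X^\e,Y^\e)}\big|\sL_{(\bar X,\bar Y)}\big).$$
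The laws in the last term are on path space.

\begin{theorem}\label{avg}
Assume $(\bH_{b_1,h})$, $(\bH^1_{b_2})$, and either $(\bH^2_{b_2})$ or $(\bH^3_{b_2})$.
\begin{enumerate}
\item[(i)] System \eqref{sys} has a weak solution, and \eqref{ave} has a unique strong solution.
\item[(ii)] For every family of solutions of \eqref{sys} and every $q\ge1$,
$$\lim_{\e\to0}\Theta_\e=0,\qquad\lim_{\e\to0}\mE\sup_{t\le T}|X^\e_t-\bar X_t|^q=0.$$
\item[(iii)] If $(\bH^2_{b_2})$ and $(\bH_\varrho)$ hold, then $\Theta_\e\le C\e^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Uniqueness for \eqref{sys} is neither needed nor claimed. The slow noise and the dependence of $b_2$ on $x_1$ are both responsible for the selection. Suppose $b_1=0$ and $b_2$ does not depend on $p$. Then $\nu^\e_t\equiv\eta$ gives a solution for every invariant measure $\eta$, if $\xi$ has law $\eta$ and is independent of $\varrho$. If $b_1=0$ and $B$ is removed, each $\nu^\e_t(x)$ follows its own frozen equation, and again any invariant measure persists.
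\end{remark}

\subsection{The reduced filter}

Let $\pi^\e_t=\sL(X^\e_t|Y^\e_s,s\le t)$, and let $\bar\pi_t(y)$ be the law of $\bar X_t$ given $\bar Y|_{[0,t]}=y$. The reduced filter driven by the real observation is $\pi^0_t=\bar\pi_t(Y^\e|_{[0,t]})$. It is well defined because the laws of $Y^\e$ and $\bar Y$ are equivalent.

\begin{theorem}\label{fil}
Under the assumptions of Theorem \ref{avg},
$$\sup_{t\le T}\mE\Ent(\pi^\e_t|\pi^0_t)\le\Theta_\e.$$
In particular $\pi^\e_t-\pi^0_t\to0$ in total variation, in mean square. If $F(x,\mu)$ is bounded, Borel in $x$ and Lipschitz in $\mu$ uniformly in $x$, then for $q\ge2$
$$\sup_{t\le T}\mE\big|\pi^\e_t(F(\cdot,\mu^\e_t))-\pi^0_t(F(\cdot,\bar\mu_t))\big|^q\le C_{q,F}\,\Theta_\e.$$
\end{theorem}

\subsection{Optimality of the exponent}

\begin{theorem}\label{opt}
Let $n=2$ and $m=l=\beta=\kappa=\sigma=T=1$. There are $K,c_0>0$ with the following property. For every small $\e$ there are data, depending on $\e$ and satisfying $(\bH_{b_1,h})$, $(\bH^1_{b_2})$, $(\bH^2_{b_2})$, $(\bH_\varrho)$ with these constants, for which the first and third terms of $\Theta_\e$ are both at least $c_0\e^{1/4}$.
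\end{theorem}

\section{Proofs of Theorem \ref{sel} and Proposition \ref{maxwell}}\label{psel}

\subsection{Estimates for the linear fast equation}

Put $f^\circ=b_{(0,\delta_0)}(\delta_0)$, so that $\|b_{(x,\mu)}(\nu)-f^\circ\|\le K(2+|x|)$.

\begin{lemma}\label{lin}
Assume $(\bH^1_{b_2})$. There is $c\in(0,\beta]$ such that
\begin{equation}\label{l1}
\mW_1(\Phi_L(f;z),\Phi_L(g;z'))\le Ce^{-cL}|z-z'|+C\int_0^Le^{-cu}\|f_u-g_u\|\dif u.
\end{equation}
For paths of polynomial growth, $\Phi$ is well defined and
\begin{align}
\mW_1(\Phi(f),\Phi(g))&\le C\int_0^\infty e^{-cu}\|f_u-g_u\|\dif u,\label{l2}\\
\mW_1(\Phi_L(f;z),\Phi(f))&\le Ce^{-cL}(1+|z|)+C\int_L^\infty e^{-cu}\|f_u-f^\circ\|\dif u.\label{l3}
\end{align}
If $(\bH^2_{b_2})$ also holds, then $f\le g$ implies $\Phi(f)\preceq\Phi(g)$.
\end{lemma}

\begin{proof}
For $f=g$ we use reflection coupling as in \cite{Eb}. Until the two copies meet, their distance satisfies $\dif r\le(K-\beta r)\dif t+2\sigma\dif w$. Let $\psi(r)=r+a_2(1-e^{-a_1r})$ with $a_1=(K+1)/(2\sigma^2)$. For $a_2$ large,
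$$2\sigma^2\psi''+(K-\beta r)\psi'\le K-\beta r-a_1a_2e^{-a_1r}\le-\beta r/2.$$
Since $r\le\psi(r)\le(1+a_1a_2)r$, this proves \eqref{l1} for $f=g$.

In general, replace $f$ by $g$ on one unit interval $I$ at a time. Synchronous coupling on $I$ produces an error $C\int_I\|f_u-g_u\|\dif u$, which then decays by the case just proved. This gives \eqref{l1}.

By \eqref{l1}, the drift $f^\circ$ has an invariant measure $\pi^\circ$, with first moment at most $C$. Starting from $\pi^\circ$ at time $-L$ is the same as starting from it earlier and using the drift $f^\circ$ until time $-L$. So \eqref{l1} shows that $\int\Phi_L(f;z)\pi^\circ(\dif z)$ is Cauchy as $L\to\infty$, and it yields \eqref{l2} and \eqref{l3}.

Finally, subtracting $\sigma W$ turns the SDE into a cooperative ordinary differential equation. The last assertion is then Kamke's comparison theorem.
\end{proof}

In the rest of this section we assume $(\bH^1_{b_2})$ and $(\bH^2_{b_2})$. If random paths satisfy $g_u\le f_u+a_u\one$ with $a_u\ge0$, then Lemma \ref{lin} gives
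\begin{equation}\label{comp}
b_p(\mE\Phi(g))\le b_p(\mE\Phi(f))+C\Big(\mE\int_0^\infty e^{-cu}a_u\dif u\Big)\one.
\end{equation}

\subsection{Estimates for the front problem}

\begin{lemma}\label{front}
Problem \eqref{cell} has a smallest solution $(U,F)$, which is Borel in $p$. It is nondecreasing in $y$, and $\|F(y)-F(y')\|\le C(1\wedge|y-y'|)$. There are $y_-\in[-R,-R/2]$ and $y_+\in[R/2,R]$ such that $g^\pm_R(p):=F(y_\pm)$ satisfy
\begin{equation}\label{flat}
\mW_1\big(U(y_\pm),\Phi(g^\pm_R(p))\big)\le C/R,
\end{equation}
and $\uF(y):=F(y\wedge y_+)$, $\oF(y):=F(y\vee y_-)$ satisfy
\begin{equation}\label{sub}
\uF\le b_p(\cS\uF)+\tfrac CR\one,\qquad\oF\ge b_p(\cS\oF)-\tfrac CR\one\qquad\text{on }\mR.
\end{equation}
\end{lemma}

\begin{proof}
Start from $F_0\equiv b_p(\delta_0)-2K\one$ and put $F_{k+1}=b_p(\cS F_k)+\chi_R\one$. The $F_k$ are nondecreasing in $k$ and in $y$, and continuous in $p$. They lie below $b_p(\delta_0)+2K\one$ and below any solution. The measures $\cS F_k(y)$ increase and have bounded means, so they converge in $\mW_1$. By \eqref{l2} the limit solves \eqref{cell}.

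Clearly $\|F(y)-F(y')\|\le3K$. Two Brownian motions started at $y,y'$ and coupled by reflection differ at time $u$ with probability at most $C|y-y'|u^{-1/2}$. Hence \eqref{l2} shows that $U$, and then $F$, is $C$-Lipschitz.

Next put
$$\vartheta(y)=\mE\int_0^\infty e^{-cu}\|F(y+w_u)-F(y)\|\dif u.$$
The function $\psi=KM(U)+\chi_R$ is nondecreasing, its total increase is at most $C$ by \eqref{l2}, and $\|F(y)-F(y')\|\le|\psi(y)-\psi(y')|$. Therefore
$$\int_\mR\vartheta(y)\dif y\le C\int_0^\infty e^{-cu}\mE|w_u|\dif u\le C.$$
Choose $y_\pm$ in the stated intervals with $\vartheta(y_\pm)\le C/R$. Then \eqref{flat} follows from \eqref{l2}.

Let $y\le y_+$. Then $\chi_R(y)\le0$, and by monotonicity
$$F(y+w_u)\le\uF(y+w_u)+\|F(y_++w_u)-F(y_+)\|\one.$$
So \eqref{comp} gives $\uF(y)\le b_p(\cS F(y))\le b_p(\cS\uF(y))+C\vartheta(y_+)\one$. For $y>y_+$ the left side of this inequality is constant and the right side is nondecreasing. This proves the first part of \eqref{sub}, and the second is symmetric.
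\end{proof}

Since $\|b_p(\nu)-b_p(\nu')\|\le K$, we also have, for every $\nu$,
\begin{equation}\label{ends}
\uF\le b_p(\nu)+K\one\ \text{ on }\mR,\qquad\uF\le b_p(\nu)\ \text{ on }(-\infty,-R-K].
\end{equation}
Symmetric lower bounds hold for $\oF$.

\begin{lemma}\label{slide}
There is a constant $C_0$ with the following property. If $b_{p'}(\nu)\ge b_p(\nu)+C_0(\frac1R+\frac1{R'})\one$ for all $\nu$, then $g^+_R(p)\le g^-_{R'}(p')$.
\end{lemma}

\begin{proof}
Let $\uF$ correspond to $(p,R)$ and $\oF$ to $(p',R')$. Let $I$ be the set of $a$ such that $\uF(\cdot-a)\le\oF$ on $\mR$.

For each $y$ there are $\nu,\nu'$ with $\uF(y-a)\le b_p(\nu)$ and $\oF(y)\ge b_{p'}(\nu')$. If $a\ge R+R'+2K$, then $y-a\le-R-K$ or $y\ge R'+K$. So $a\in I$, by \eqref{ends} or its counterpart for $\oF$.

Now let $a\in I$ and take $C_0=C+1$, with $C$ from \eqref{sub}. Then
$$\uF(y-a)\le b_p(\cS\oF(y))+\tfrac CR\one\le\oF(y)-\tfrac1R\one\qquad\text{for all }y.$$
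Since $\uF$ is $C$-Lipschitz, $a-1/(CR)\in I$. Thus $I$ is unbounded below, and $\uF(+\infty)\le\oF(-\infty)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{sel}.}
Define, with $k$ running through the integers,
$$M_*(p)=\limsup_{k\to\infty}M\big(\Phi(F^p_k(0))\big),\qquad\Delta_r(p)=M_*(p+re_1)-M_*(p-re_1).$$
Since $g^-_k(p)\le F^p_k(0)\le g^+_k(p)$, Lemma \ref{slide} shows that $M_*$ is nondecreasing in $x_1$. Hence the Borel set $\sR=\{p:\inf_{r>0}\Delta_r(p)=0\}$ omits at most countably many points of each line in the direction $e_1$.

Let $A_0=4C_0/\kappa$ and $r\ge A_0/R$, and put
\begin{equation}\label{gpm}
g_-=g^+_R(p-re_1),\qquad g_+=g^-_R(p+re_1).
\end{equation}
Apply Lemma \ref{slide} to compare $p\pm re_1$ with $p\pm2re_1$. This gives
\begin{equation}\label{gap}
M(\Phi(g_+))-M(\Phi(g_-))\le\Delta_{2r}(p).
\end{equation}
The same lemma gives
\begin{equation}\label{sand}
g_-\le g^-_{R'}(p')\le g^+_{R'}(p')\le g_+\qquad\text{if }R'\ge R,\ |p'-p|\le\frac{\kappa r}{2K}.
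\end{equation}
By \eqref{order}, the measures $\Phi(g^\pm_{R'}(p))$ with $R'\ge R$ form a set of diameter at most $\Delta_{2A_0/R}(p)$. For $p\in\sR$ they therefore have a common limit $\eta^p$.

By \eqref{flat}, $U^p_R(y_\pm)\to\eta^p$. By \eqref{order}, $U^p_R(y)\to\eta^p$ uniformly in $|y|\le R/2$. Finally $g^+_R(p)=b_p(U^p_R(y_+))$, so \eqref{l2} yields $\eta^p=\Phi(b_p(\eta^p))$. \qed

\medskip
We record three consequences. Letting $R'\to\infty$ in \eqref{sand} gives
\begin{equation}\label{sand2}
\Phi(g_-)\preceq\eta^{p'}\preceq\Phi(g_+)\qquad\text{if }p'\in\sR,\ |p'-p|\le\frac{\kappa r}{2K}.
\end{equation}
Together with \eqref{order} and \eqref{gap}, and with $R$ large, this implies
\begin{equation}\label{etalip}
\mW_1(\eta^p,\eta^{p'})\le\Delta_{4K|p-p'|/\kappa}(p),\qquad p,p'\in\sR.
\end{equation}
Lastly, $|M_*(p)-M_*(p')|\le C(1+|p-p'|)$ by \eqref{l2}. By monotonicity in $x_1$,
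\begin{equation}\label{bv}
\int_a^{a+1}\Delta_r(x,\mu)\dif x_1\le Cr,\qquad a\in\mR,\ 0\le r\le16K/\kappa.
\end{equation}

\noindent{\bf Proof of Proposition \ref{maxwell}.}
If $f_u(z)=-z+a_u$, then $\Phi(f)=N(\int_0^\infty e^{-u}a_u\dif u,\sigma^2/2)$. This proves the first assertion. It also shows that the bounded nondecreasing function $v=M(U^p_R)$ solves $\frac12v''=P'(v)-\chi_R$.

The function $E=\frac14(v')^2-P(v)$ satisfies $E'=-\chi_Rv'$, so it is maximal on the whole of $[-R,R]$. Choose $|y_1|\le R/2$ with $v'(y_1)\le C/R$. Then $P(v(y))\ge P(v(y_1))-C/R^2$ for all $y$.

We have $v(\pm\infty)=\varphi(v(\pm\infty))+H(p)\pm K$, and $K\ge\sup\varphi-\inf\varphi$. So the closure of the range of $v$ contains every critical point of $P$. Thus $P(v(y_1))\le\min P+C/R^2$. Since $v(y_1)\to M(\eta^p)$, the proof is complete. \qed

\section{Proof of Theorem \ref{avg}}\label{pavg}

The proof has four parts. We first estimate the original system. We then show that $\nu^\e$ nearly solves a monotone equation, and trap it between moving fronts. Next we prove local equilibrium. Finally we treat the averaged equation. We drop the superscript $\e$ from $X,Z,Y,\mu,\nu$ and put
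$$\la=\e^{1/4},\qquad L=(\log\e)^2,\qquad\tau=L\e.$$

\subsection{Estimates for $X$ and $Z$}

Let $X_t=\varrho+\int_0^t\alpha_r\dif r+B_t$ be any It\^o process with $|\alpha|\le K$. Fix $0\le s<t\le T$. Let $\mQ$ be the Girsanov measure that removes the drift of $X$ on $[s,t]$, and put
$$\Lambda=\dif\mP/\dif\mQ,\qquad\mE'=\mE^\mQ[\,\cdot\,|\sF_s,X_t],\qquad\ell=|X_t-X_s|.$$
Then $X_t$ has a density $\rho_t$. For integrable $\Xi$ and almost every $x$,
\begin{equation}\label{bayes}
\rho_t(x)\mE[\Xi|X_t=x]=\mE\big[\gamma_{t-s}(x-X_s)\,\mE'[\Lambda\Xi]\big|_{X_t=x}\big].
\end{equation}
With $v_r(x)=\mE[\alpha_r|X_r=x]$, It\^o's formula gives Duhamel's formula
\begin{equation}\label{duh}
\rho_t=\gamma_{t-s}*\sL_{X_s}-\int_s^t\operatorname{div}\big(\gamma_{t-r}*(v_r\rho_r)\big)\dif r.
\end{equation}

\begin{lemma}\label{dens}
We have
\begin{gather}
(\mE'|\Lambda-1|^2)^{1/2}\le C(\sqrt{t-s}+\ell)e^{K\ell},\label{bridge}\\
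C^{-1}\gamma_{t/2}*\mu_0\le\rho_t\le C\gamma_{2t}*\mu_0.\label{gauss}
\end{gather}
Under $(\bH_\varrho)$, $C^{-1}\rho_0\le\rho_t\le C\rho_0$. Moreover, suppose $\omega(y)\le Ke^{K|x-y|}\omega(x)$ for all $x,y$, and $\rho_r\le C\omega$ for $r\in[s-\theta,s]$. Then
\begin{equation}\label{holder}
|\rho_s(y)-\rho_s(x)|\le C\omega(x)e^{K|x-y|}\big(\theta^{-1/2}|x-y|+|x-y|^{3/4}\big).
\end{equation}
\end{lemma}

\begin{proof}
Under $\mE'$, $X$ is a Brownian bridge on $[s,t]$. So $\dif X_r=\frac{X_t-X_r}{t-r}\dif r+\dif\tilde B_r$, where $\tilde B$ is a Brownian motion in the filtration enlarged by $X_t$. Since $\log\Lambda=\int_s^t\alpha\,\dif X-\frac12\int_s^t|\alpha|^2\dif r$,
$$|\log\Lambda|\le\Big|\int_s^t\alpha\,\dif\tilde B\Big|+K\ell+K\sqrt{t-s}\,\Gamma+K^2(t-s).$$
Here $\Gamma=\int_0^1|\mathfrak b_r|(1-r)^{-1}\dif r$ for a standard bridge $\mathfrak b$, and $\Gamma$ has Gaussian tails. This gives \eqref{bridge}, and also $C^{-1}e^{-K\ell}\le\mE'\Lambda\le Ce^{K\ell}$.

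Taking $s=0$ and $\Xi=1$ in \eqref{bayes} yields \eqref{gauss}, and the bounds under $(\bH_\varrho)$ follow. For \eqref{holder}, apply \eqref{duh} on $[s-\theta,s]$ and use
\begin{align*}
\int|\gamma_r(z+a)-\gamma_r(z)|e^{K|z|}\dif z&\le Ce^{K|a|}r^{-1/2}|a|,\\
\int|\nabla\gamma_r(z+a)-\nabla\gamma_r(z)|e^{K|z|}\dif z&\le Ce^{K|a|}r^{-7/8}|a|^{3/4}.\qedhere
\end{align*}
\end{proof}

Under $(\bH^2_{b_2})$, combining \eqref{gauss} with \eqref{bv} gives, for $r\le16K/\kappa$,
\begin{equation}\label{edelta}
\mE\Delta_r(X_t,\mu)\le Crt^{-1/2},\qquad\text{and}\qquad\mE\Delta_r(X_t,\mu)\le Cr\ \text{ under }(\bH_\varrho).
\end{equation}
Under $(\bH^3_{b_2})$, synchronous coupling shows that $\nu\mapsto\Phi(b_p(\nu))$ is a $\mW_2$-contraction, and that its fixed point satisfies $\mW_2(\eta^p,\eta^{p'})\le C|p-p'|$. In view of \eqref{etalip}, in both cases
\begin{equation}\label{mulip}
\mE\mW_1(\eta^{X_t,\mu},\eta^{X_t,\mu'})\le Ct^{-1/2}\bd(\mu,\mu').
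\end{equation}

Now let $(X,Z)$ solve \eqref{sys}. Then $\bd(\mu_s,\mu_t)\le C\sqrt{t-s}$. Let $O$ solve the fast equation on $[s,t]$ with drift $f^\circ$ and $O_s=0$. All its moments are bounded uniformly in $\e,s,t$. By $(\bH^1_{b_2})$,
$$\e\frac{\dif}{\dif r}|Z_r-O_r|\le-\beta|Z_r-O_r|+C(1+|X_r|).$$
Hence
\begin{equation}\label{zb}
|Z_t|\le|O_t|+e^{-\beta(t-s)/\e}|Z_s|+C\Big(1+\sup_{[s,t]}|X|\Big).
\end{equation}
In particular $\mE|Z_t|^2\le C$.

\begin{lemma}\label{exist}
System \eqref{sys} has a weak solution.
\end{lemma}

\begin{proof}
Fix $\e$. Consider the SDEs for $(X,Z)$ with the initial law and noises of \eqref{sys}, and with drifts $\alpha_1$ and $\e^{-1}(b_2(X,\delta_0,Z,\delta_0)+\alpha_2)$. Here $\alpha_i(t,x,z)$ are Borel, $|\alpha_1|\le K$ and $|\alpha_2|\le2K$. By Girsanov's theorem each of them is weakly well-posed. Let $\mathcal K_0$ be the set of their marginal densities $\mathfrak u_t(x,z)$.

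Second moments are bounded on $\mathcal K_0$. If $T_\theta$ is the Gaussian semigroup of the noise, Duhamel's formula gives $\|\mathfrak u_t-T_\theta\mathfrak u_{t-\theta}\|_{L^1}\le C_\e\sqrt\theta$. So translations in $(t,x,z)$ are equicontinuous in $L^1$. By the Kolmogorov-Riesz theorem, the closed convex hull $\mathcal K$ of $\mathcal K_0$ is compact in $L^1((1+|x|+|z|)\dif t\dif x\dif z)$.

By \eqref{gauss}, every $\mathfrak u\in\mathcal K$ has a positive $x$-marginal. So it determines $\mu_t$ and $\nu_t(x)$ for almost every $(t,x)$. Inserting these in the first two lines of \eqref{sys} defines a map $\mathcal K\to\mathcal K_0$.

This map is continuous. Indeed, if $\mathfrak u^k\to\mathfrak u$, then along a subsequence $\mu^k_t\to\mu_t$ and $\nu^k_t(x)\to\nu_t(x)$ in $\mW_1$ almost everywhere. The path laws then converge in total variation, by Girsanov's theorem, dominated convergence and Pinsker's inequality. Schauder's theorem gives a fixed point, which solves \eqref{sys}.
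\end{proof}

\subsection{Comparison with moving fronts}

In this subsection $(\bH^2_{b_2})$ holds. Put $f(t,x)=b_{(x,\mu_t)}(\nu_t(x))$, with $\mu_t=\mu_0$ and $\nu_t=\delta_0$ for $t<0$. Define
$$\cT f(t,x)=\mE\,\Phi\big((f(t-\e u,x+\sqrt\e\,\bw_u))_{u\ge0}\big),\qquad f^X_u=f(t-\e u,X_{t-\e u}).$$
Let $A_1=8K/\kappa$. We treat two settings together.
\begin{itemize}
\item[(a)] The numbers $t_*,N>0$ are fixed, $G=\{|x|\le N\}$ and $\omega=1$.
\item[(b)] $(\bH_\varrho)$ holds, $t_*=\la$, $G=\{|x|\le\e^{-1/16},\ \rho_0(x)\ge\e^n\}$ and $\omega=\rho_0$.
\end{itemize}
In (a), the required smallness of $\e$ and the constants in the next proof may depend on $t_*,N,\mu_0$.

\begin{lemma}\label{freeze}
For small $\e$, $t\in[t_*,T]$ and almost every $x$ with $\operatorname{dist}(x,G)\le A_1+1$,
\begin{equation}\label{fr}
\mW_1(\nu_t(x),\cT f(t,x))\le\la.
\end{equation}
\end{lemma}

\begin{proof}
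Let $s=t-\tau$. By Lemma \ref{dens}, $\rho_r\le C\omega$ for $r\in[s-\la/2,t]$, and $\rho_t(x)\ge\omega(x)/C$ at the points $x$ in question. Let $\phi$ range over a countable family of $1$-Lipschitz functions with $\phi(0)=0$ that determines $\mW_1$. We apply \eqref{bayes} with $\Xi=\phi(Z_t)$.

Under $\mQ$, the increments of $W$ on $[s,t]$ are independent of $\sF_s$ and of $X|_{[s,t]}$. Hence $\mE'\phi(Z_t)=\mE'\Phi_L(f^X;Z_s)(\phi)$. By \eqref{zb},
$$(\mE'|Z_t|^2)^{1/2}\le C(1+|X_t|+\ell+e^{-cL}|Z_s|).$$
Replace $\Lambda$ by $1$ using \eqref{bridge}, and then $Z_s$ by $0$ using \eqref{l1}. We obtain
$$\Big|\rho_t(x)\nu_t(x)(\phi)-\int\rho_s(y)\gamma_\tau(x-y)Q(y)\dif y\Big|\le C\sqrt\tau(1+|x|)\omega(x)+C\tau^{-n/2}e^{-cL}.$$
Here $Q(y)$ is the mean of $\Phi_L(f^X;0)(\phi)$ over the Brownian bridge from $(s,y)$ to $(t,x)$. It satisfies $|Q(y)|\le C(1+|x|+|x-y|)$.

By \eqref{holder} with $\theta=\la/2$, replacing $\rho_s(y)$ by $\rho_s(x)$ costs at most
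$$C(1+|x|)\omega(x)\big(\sqrt{\tau/\la}+\tau^{3/8}\big)\le C(1+|x|)\omega(x)\e^{1/3}.$$
The measure $\gamma_\tau(x-y)\dif y$, followed by the bridge, is the law of a Brownian motion run backwards from $(t,x)$. So by \eqref{l3}, $\int\gamma_\tau(x-y)Q(y)\dif y$ differs from $\cT f(t,x)(\phi)$ by at most $C(1+|x|)e^{-cL/2}$.

The same computation with $\Xi=1$ gives $|\rho_t(x)-\rho_s(x)|\le C\omega(x)\e^{1/3}$. Also $|\cT f(t,x)(\phi)|\le C(1+|x|)$, and $e^{-cL}$ decays faster than any power of $\e$. Altogether,
$$\rho_t(x)\,\mW_1(\nu_t(x),\cT f(t,x))\le C(1+|x|)\omega(x)\e^{1/3}+C\e^{n+1}.$$
Divide by $\rho_t(x)$. Since $\frac13-\frac1{16}>\frac14$, we obtain \eqref{fr} in both settings.
\end{proof}

Where \eqref{fr} fails, we redefine $\nu_t(x)$ as $\cT f(t,x)$. The exceptional set is null for each $t$, so this changes neither $\cT f$ nor the system. Thus \eqref{fr} holds everywhere in the stated region.

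The next lemma is the heart of the proof. A front enclosing a ball of radius $r$ must overcome a curvature term $\sqrt\e/r$, while the drift varies by about $r$ across the ball. These two errors balance at $r=\la$.

\begin{lemma}\label{trap}
There is a constant $A\ge A_0$, independent of $t_*$ and $N$, with the following property. Let $\e$ be small, $t_0\in[t_*+A_1\la,T]$ and $x_0\in G$. Let $g_\pm$ be given by \eqref{gpm} with $p=(x_0,\mu_{t_0})$, $R=1/\la$ and $r=A\la$. Then
$$g_-\le f(t,x)\le g_+\qquad\text{for }t_0-\la^2\le t\le t_0,\ |x-x_0|\le\la.$$
\end{lemma}

\begin{proof}
We prove the lower bound. The upper bound follows by reversing $e_1$ and all inequalities, and using $\oF$. We take $\e$ so small that $A\la\le A_1$, $6\la\le1$ and $R\ge K$. The constants $C$ below do not depend on $A$.

Let $p_*=(x_0-A\la e_1,\mu_{t_0})$, and let $\uF$ correspond to $(p_*,R)$. For $t\le t_0$ put
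\begin{gather*}
r(t)=\min\{A_1,\,A\la+(t_0-t)/\la\},\qquad\hat x(t)=x_0+(r(t)-A\la)e_1,\\
\uf(t,x)=\uF\big(3R-|x-\hat x(t)|/\sqrt\e\big).
\end{gather*}
We show that $\uf\le f$ in the tube $\{t\le t_0,\ |x-\hat x(t)|\le6\la\}$. This suffices. Indeed, at the points in the statement $|x-\hat x(t)|\le2\la$. Since $\la/\sqrt\e=R$, we have $\uf(t,x)=\uF(y_+)=g_-$ there.

{\bf Step 1. The gain in the drift.} In the tube, for all $\nu$,
$$b_{(x,\mu_t)}(\nu)\ge b_{p_*}(\nu)+\big(\kappa r(t)-6K\la-K\bd(\mu_t,\mu_{t_0})\big)\one.$$
If $r(t)=A_1$, the bracket is at least $K$, and \eqref{ends} gives $\uf\le f$.

If $r(t)<A_1$, then $t_0-t\le\la r(t)$. Hence
$$K\bd(\mu_t,\mu_{t_0})\le C\sqrt{\la r(t)}\le\kappa r(t)/2+C\la,$$
and the bracket is at least $(\kappa A/2-C)\la$. We take $A$ so large that this is nonnegative. If in addition $|x-\hat x(t)|\ge5\la$, the argument of $\uF$ is at most $-2R\le-R-K$, and \eqref{ends} again gives $\uf\le f$.

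It remains to consider points with $r(t)<A_1$ and $|x-\hat x(t)|\le5\la$. At such points \eqref{fr} applies, so
\begin{equation}\label{gain}
f(t,x)\ge b_{p_*}(\cT f(t,x))+(\kappa A/2-C)\la\one.
\end{equation}

{\bf Step 2. Comparison along Brownian paths.} Let $D(t)$ be the supremum of $\|(\uf-f)^+\|$ over the part of the tube with times at most $t$. By Step 1 and \eqref{ends}, $D\le K$, and $D(t)=0$ for $t\le t_0-A_1\la$.

Fix a point as in \eqref{gain}, and put
$$t_u=t-\e u,\quad x_u=x+\sqrt\e\,\bw_u,\quad J_u=|\bw_u|+u,\quad v=\frac{x-\hat x(t)}{\sqrt\e},\quad y=3R-|v|.$$
Since $|\hat x(t_u)-\hat x(t)|\le\sqrt\e\,\la u$, the point $(t_u,x_u)$ is in the tube unless $J_u>R$. In that case $\|(\uf-f)(t_u,x_u)\|\le C(1+J_u)\le C\la J_u^2$. Thus in all cases
$$\uf(t_u,x_u)\le f(t_u,x_u)+\big(D(t_u)+C\la J_u^2\big)\one.$$

Next, $\uf(t_u,x_u)\ge\uF(3R-|v+\bw_u|-\la u)$. If $|v|\ge R$, then $w=-\langle v/|v|,\bw\rangle$ is a Brownian motion and
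$$|v+\bw_u|\le|v|-w_u+\la|\bw_u|^2/2.$$
If $|v|<R$, then $\uf(t_u,x_u)$ equals the largest value $\uF(y_+)$ unless $J_u>R$, and we let $w$ be any coordinate of $\bw$. In both cases, the bound on the increments of $F$ in Lemma \ref{front} yields
$$\uF(y+w_u)\le\uf(t_u,x_u)+C\la(1+J_u^2)\one.$$
Combining these estimates with \eqref{sub} and \eqref{comp}, we get
\begin{equation}\label{loss}
\uf(t,x)=\uF(y)\le b_{p_*}(\cT f(t,x))+C\Big(\la+\int_0^\infty e^{-cu}D(t-\e u)\dif u\Big)\one.
\end{equation}

{\bf Step 3. Conclusion.} Fix $A$ large. Since $D$ is nondecreasing, \eqref{gain} and \eqref{loss} imply
$$D(t)\le\Big(C\int_0^\infty e^{-cu}D(t-\e u)\dif u-\la\Big)^+,\qquad t\le t_0.$$
If $D(t_1)=0$, this forces $D(t)=0$ for $t\le t_1+\e\la/(CK)$. By induction, $D(t_0)=0$.
\end{proof}

\subsection{Local equilibrium}

Put $\sH_t=\sF_{(t-\tau)^+}\vee\sigma(X_r,Y_r:r\le t)$ and
$$e_\e(t)=\mE\mW_1\big(\sL(Z_t|\sH_t),\eta^{X_t,\mu_t}\big),\qquad\mathcal E_\e=\int_0^Te_\e(t)\dif t.$$
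Then $e_\e\le C$. By convexity, $\mE\mW_1(\nu_t(X_t),\eta^{X_t,\mu_t})\le e_\e(t)$.

\begin{lemma}\label{loceq}
We have $\mathcal E_\e\to0$. Under $(\bH^2_{b_2})$ and $(\bH_\varrho)$, $\mathcal E_\e\le C\la$.
\end{lemma}

\begin{proof}
{\bf Step 1. A change of measure.} Let $s=t-\tau>0$, and define $f^X$ as above. Now let $\mQ$ remove the drifts of both $X$ and $Y$ on $[s,t]$. Then $\|\dif\mP/\dif\mQ-1\|_{L^2(\mQ)}\le C\sqrt\tau$, and under $\mQ$ the law of $Z_t$ given $\sH_t$ is $\Phi_L(f^X;Z_s)$.

Let $\phi$ be an $\sH_t$-measurable choice from the countable family used in Lemma \ref{freeze}. The variable $\phi(Z_t)-\eta^{X_t,\mu_t}(\phi)$ is bounded in $L^2(\mQ)$ by \eqref{zb}. So its means under $\mP$ and $\mQ$ differ by at most $C\sqrt\tau$. Taking the supremum over $\phi$,
\begin{equation}\label{change}
e_\e(t)\le\mE^\mQ\mW_1\big(\Phi_L(f^X;Z_s),\eta^{X_t,\mu_t}\big)+C\sqrt\tau.
\end{equation}
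The distance on the right is bounded in $L^2(\mQ)$. Lemma \ref{dens} and \eqref{edelta} remain valid under $\mQ$.

{\bf Step 2. The case $(\bH^2_{b_2})$.} Let $t\ge t_*+A_1\la$. The event $\sup_{r\in[s,t]}|X_r-X_t|>\la$ has $\mQ$-probability smaller than any power of $\e$. Outside this event, and if $X_t\in G$, Lemma \ref{trap} with $(t_0,x_0)=(t,X_t)$ gives $g_-\le f^X_u\le g_+$ for $u\le L$.

Extend $f^X$ by $g_-$ for $u>L$. Then $\Phi(f^X)$ lies between $\Phi(g_-)$ and $\Phi(g_+)$. By \eqref{sand2}, so does $\eta^{X_t,\mu_t}$, almost surely. By \eqref{order}, \eqref{gap} and \eqref{l3}, the distance in \eqref{change} is at most
$$\Delta_{2A\la}(X_t,\mu_t)+Ce^{-cL}(1+|X_t|+|Z_s|).$$
Therefore
$$e_\e(t)\le C\sqrt\tau+\mE^\mQ\Delta_{2A\la}(X_t,\mu_t)+C\,\mQ(X_t\notin G)^{1/2}.$$

In setting (a), \eqref{edelta} gives $\limsup_{\e\to0}e_\e(t)\le C/N$ for $t>t_*$. Since $N$ and $t_*$ are arbitrary, $\mathcal E_\e\to0$.

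In setting (b), the eighth moment bound and $\rho_t\le C\rho_0$ give
$$\mQ(X_t\notin G)\le C\e^{1/2}+C\e^{n-n/16}\le C\e^{1/2}.$$
So $e_\e(t)\le C\la$ for $t\ge(1+A_1)\la$, and $\mathcal E_\e\le C\la$.

{\bf Step 3. The case $(\bH^3_{b_2})$.} Let $\tilde Z$ solve the fast equation with $\tilde Z_0=0$ and with $\nu_t(X_t)$ replaced by $\eta^{X_t,\mu_t}$. Step 1 applies to $\tilde Z$. The drift $b_p(\eta^p)$ is Lipschitz in $p$, and $\Phi(b_p(\eta^p))=\eta^p$. So \eqref{l1} and \eqref{l3} give
$$\mE\mW_1\big(\sL(\tilde Z_t|\sH_t),\eta^{X_t,\mu_t}\big)\le C\sqrt\tau,\qquad t>\tau.$$
By \eqref{zb}, $\tilde Z_t$ has bounded fourth moments, and so has $\eta^{X_t,\mu_t}$ in the mean. By interpolation, $\tilde e(t)=\mE\mW^2_2(\sL(\tilde Z_t|X_t),\eta^{X_t,\mu_t})$ tends to $0$ boundedly.

Let $\psi(t)=\mE|Z_t-\tilde Z_t|^2$. By $(\bH^3_{b_2})$ and the triangle inequality,
$$\e\psi'\le-\beta_1\psi+\beta_2\big(\sqrt\psi+\sqrt{\tilde e}\big)^2\le-\tfrac12(\beta_1-\beta_2)\psi+C\tilde e.$$
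Integrating gives $\int_0^T\psi\,\dif t\to0$, and hence $\mathcal E_\e\to0$.
\end{proof}

\subsection{Estimates for the averaged equation}

Consider two It\^o processes $X,X'$ as in Lemma \ref{dens}, with densities $\rho,\rho'$ and conditional drifts $v,v'$. Put $\delta(s)=\mE|v_s(X_s)-v'_s(X_s)|$. By \eqref{duh},
$$\|\rho_t-\rho'_t\|_{L^1}\le C\int_0^t(t-s)^{-1/2}\big(\delta(s)+\|\rho_s-\rho'_s\|_{L^1}\big)\dif s.$$
The singular Gronwall lemma gives $\int_0^t\|\rho_s-\rho'_s\|_{L^1}\dif s\le C\int_0^t\delta(s)\dif s$. Testing \eqref{duh} against $1$-Lipschitz functions then yields
\begin{equation}\label{stab}
\mW_1(\sL_{X_t},\sL_{X'_t})\le C\int_0^t\delta(s)\dif s.
\end{equation}

\noindent{\bf Proof of Theorem \ref{avg}.}
(i) Lemma \ref{exist} treats \eqref{sys}. By Veretennikov's theorem \cite{Ve}, an SDE with bounded Borel drift and additive nondegenerate noise has a pathwise unique strong solution. We apply this to the drift $\bar b_1(\cdot,m_t)$, where $(m_t)$ is a $\mW_1$-continuous flow. Let $\mathcal G(m)$ be the resulting flow of laws. By \eqref{stab} and \eqref{mulip},
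$$\mW_1(\mathcal G(m)_t,\mathcal G(m')_t)\le C\int_0^ts^{-1/2}\mW_1(m_s,m'_s)\dif s.$$
So an iterate of $\mathcal G$ is a contraction, and \eqref{ave} is strongly well-posed.

(ii) and (iii). Put
$$a_t=(b_1,h)(X_t,\mu_t,Z_t,\nu_t(X_t))-(\bar b_1,\bar h)(X_t,\bar\mu_t).$$
By $(\bH_{b_1,h})$ and \eqref{mulip},
$$\mE\big|\mE[a_t|\sH_t]\big|\le Ce_\e(t)+Ct^{-1/2}\mW_1(\mu_t,\bar\mu_t).$$
Now \eqref{stab} and Gronwall's lemma give
\begin{equation}\label{key}
\sup_{t\le T}\mW_1(\mu_t,\bar\mu_t)+\int_0^T\mE\big|\mE[a_t|\sH_t]\big|\dif t\le C\mathcal E_\e.
\end{equation}
By \eqref{mulip}, the first term of $\Theta_\e$ is also at most $C\mathcal E_\e$.

All drifts are bounded, so the innovation theorem and Girsanov's theorem give
\begin{equation}\label{ent}
\Ent\big(\sL_{(X,Y)}\big|\sL_{(\bar X,\bar Y)}\big)=\frac12\int_0^T\mE\big|\mE[a_t|X_r,Y_r,r\le t]\big|^2\dif t.
\end{equation}
This is at most $C\mathcal E_\e$ by \eqref{key}. Thus $\Theta_\e\le C\mathcal E_\e$. Lemma \ref{loceq} now proves (iii) and the first limit in (ii).

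It remains to prove strong convergence. The variable $\int_0^{(u-\tau)^+}a_r\dif r$ is bounded and $\sH_u$-measurable. Hence
$$\mE\Big|\int_0^ta_u\dif u\Big|^2=2\int_0^t\mE\Big\langle a_u,\int_0^ua_r\dif r\Big\rangle\dif u\le C(\tau+\mathcal E_\e).$$
Put $\hat B_t=X_t-\varrho-\int_0^t\bar b_1(X_s,\bar\mu_s)\dif s$. Since $\hat B-B$ is uniformly Lipschitz in $t$, it follows that $\sup_t|\hat B_t-B_t|\to0$ in probability.

Write $\bar X=S(\varrho,B)$ with a Borel map $S$. The laws of $X$ and $\bar X$ are equivalent, so $X=S(\varrho,\hat B)$ almost surely. By \eqref{ent} and Pinsker's inequality, the law of $(\varrho,\hat B)$ tends to that of $(\varrho,B)$ in total variation. By Lusin's theorem, $S$ is uniformly continuous on a compact set that contains both pairs with probability as close to $1$ as we wish, once $\e$ is small. So $\sup_t|X_t-\bar X_t|\to0$ in probability. This supremum is bounded by $2KT$, and the proof is complete. \qed

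\section{Proof of Theorem \ref{fil}}

Relative entropy does not increase under measurable maps. Therefore the chain rule gives
\begin{align*}
\Theta_\e&\ge\Ent\big(\sL_{(X^\e_t,Y^\e|_{[0,t]})}\big|\sL_{(\bar X_t,\bar Y|_{[0,t]})}\big)\\
&=\Ent\big(\sL_{Y^\e|_{[0,t]}}\big|\sL_{\bar Y|_{[0,t]}}\big)+\mE\Ent(\pi^\e_t|\pi^0_t)\ \ge\ \mE\Ent(\pi^\e_t|\pi^0_t).
\end{align*}
Pinsker's inequality yields convergence in total variation. It also shows that
$$\big|\pi^\e_t(F(\cdot,\mu^\e_t))-\pi^0_t(F(\cdot,\bar\mu_t))\big|^2\le C_F\big(\Ent(\pi^\e_t|\pi^0_t)+\mW_1(\mu^\e_t,\bar\mu_t)\big).$$
The left side is bounded, so the estimate for every $q\ge2$ follows. \qed

\section{Proof of Theorem \ref{opt}}\label{popt}

We make the set where $\eta^x$ jumps oscillate on the scale $\la=\e^{1/4}$, and show that surface tension prevents $\nu^\e$ from following it. Take
$$\rho_0\propto e^{-\sqrt{1+|x|^2}},\qquad b_1=\tfrac12\nabla\log\rho_0,\qquad\varphi(u)=\max\{-1,\min\{2u,1\}\}.$$
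Let $b_2$ be as in Proposition \ref{maxwell}, with
$$H(x)=x_1+\la\cos(kx_2/\la),$$
where $k\ge1$ will be chosen below. Let $h=\varphi(M(\nu))$ and $\xi=u_0(\varrho)$, where $u_0(x)=x_1+\varphi(x_1/\la^2)$. The assumptions hold with $K$ depending only on $k$. In this proof the constants $C$ do not depend on $k$.

For $H\ne0$, the unique global minimizer of $P$ is $u_*=H+\sgn H$, and $\min P=\frac14-\frac12(1+|H|)^2$. By Proposition \ref{maxwell}, $M(\eta^x)=u_*(x)$ almost everywhere, and so $\bar h=\sgn H$. Put $\tilde P(u,x)=P(u)-\min P$. Then $\tilde P\ge\frac18$ for $|u|\le\frac12$.

{\bf Step 1. An energy bound.} The process $X^\e$ is stationary, reversible and independent of $W$. Let $T_t$ be its semigroup and $u_t(x)=M(\nu^\e_t(x))$. Solving the fast equation and conditioning on $X^\e_t$ gives
$$u_t=e^{-t/\e}T_tu_0+\frac1\e\int_0^te^{-(t-s)/\e}T_{t-s}\big(\varphi(u_s)+H\big)\dif s.$$
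So $u$ solves a semilinear heat equation with Lipschitz nonlinearity. This equation is the gradient flow in $L^2(\rho_0)$ of $\la^{-2}\mathcal I$, where
$$\mathcal I(u)=\int\Big(\frac{\la^2}4|\nabla u|^2+\la^{-2}\tilde P(u,x)\Big)\rho_0\dif x.$$
In particular $\mathcal I(u_t)\le\mathcal I(u_0)$.

For $|x_1|>\la$ we have $|u_0-u_*|\le\la$, and $P''\le1$ gives $\tilde P(u_0,x)\le\la^2/2$. For $\la^2\le|x_1|\le\la$ we have $\tilde P(u_0,x)\le C\la$. For $|x_1|\le\la^2$ we have $\tilde P(u_0,x)\le C$. Also $\int|\nabla u_0|^2\rho_0\dif x\le C\la^{-2}$. Hence $\mathcal I(u_0)\le C$.

As in \cite{MM}, $\mathcal I(u)\ge\int|\nabla u|\tilde P^{1/2}\rho_0\dif x$. Therefore
$$\int_{[-2,2]^2}|\nabla\varphi(u_t)|\dif x\le C_1\qquad\text{for all }t,$$
where $C_1\ge1$ does not depend on $k$ or $\e$.

{\bf Step 2. The lower bound.} Let $k=\pi C_1$, $a=\pi\la/k$, $e_2=(0,1)$ and $Q_j=\{|x_1|\le\la/2,\ |x_2|\le j\}$. By Step 1,
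$$\int_{Q_1}|\varphi(u_t(x+ae_2))-\varphi(u_t(x))|\dif x\le C_1a=\la.$$
On the other hand, $H(x+ae_2)$ and $H(x)$ have opposite signs at the points of $Q_1$ where $|\cos(kx_2/\la)|>\frac12$. For small $\e$ these points fill at least half of $Q_1$, which has area $2\la$. So the same integral for $\sgn H$ is at least $2\la$. The triangle inequality gives
$$\int_{Q_2}|\varphi(u_t)-\sgn H|\dif x\ge\la/2.$$
Since $Q_2$ has area $4\la$, the Cauchy-Schwarz inequality gives $\int_{Q_2}|\varphi(u_t)-\sgn H|^2\dif x\ge\la/16$.

Now $\rho_0$ is bounded below on $Q_2$, and $|\varphi(u_t)-\sgn H|\le2\mW_1(\nu^\e_t(x),\eta^x)$. This gives the lower bound for the first term of $\Theta_\e$. By \eqref{ent}, the third term equals $\frac12\int_0^1\int|\varphi(u_t)-\sgn H|^2\rho_0\dif x\dif t$, which gives the other bound. \qed

\end{document}
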